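\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bg}{\mathcal{R}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\GPA}{\mathit{GPA}}
\newcommand{\USA}{\mathit{USA}}
\newcommand{\geo}{\Pi_{\mathrm{geo}}}

\title{Uncountably Many Parents in Probabilistic Programming:\\
Possible-Worlds Semantics and Its Independence from ZFC}
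\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order probabilistic program is meant to denote a distribution over possible worlds in which every sentence is an event. We ask whether this remains true when random functions are indexed by the real numbers, so that a quantifier has uncountably many parents. We consider finite, non-recursive programs with Borel primitives. Under Gaifman's condition, with arbitrary samplers allowed as witnesses, every sentence has a uniquely determined probability. We prove that the existence of a distribution over worlds with these probabilities is independent of ZFC, if ZFC is consistent. This happens already for the one-line program that attaches a geometric variable to each real, and independence persists if Gaifman's condition is dropped. For programs with o-minimal primitives, which include mixtures of finitely many point masses, uniforms and Gaussians, we construct the distribution in ZFC. For these programs we also reduce every query to a finite network, even when real-valued random functions are nested under quantifiers. The reduction is computable when the primitives are semialgebraic over $\mathbb{Q}$.
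\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian network \citep{pearl} builds a joint distribution out of local conditional distributions. First-order probabilistic programming languages such as BLOG \citep{milch} state each local distribution once for all objects of a type. The result should be a distribution over \emph{possible worlds}, that is, first-order structures, under which any sentence can be queried. Quantifiers over a countable type cause no difficulty, since they are countable unions. \citet{wu} introduced measure-theoretic Bayesian networks (MTBNs) to go beyond the countable setting. Their aims include discrete-continuous mixtures, variables with uncountably many parents, and a semantics in terms of possible worlds.

These aims are hard to meet together. A program gives a variable uncountably many parents when it evaluates a random function at a continuous random argument, or when it quantifies over the reals. But a measurable real function on a product space depends on only countably many coordinates. So in general neither operation is a kernel in the sense of an MTBN.

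To see what is missing, take the GPA model of \citet{wu} and let every real $x$ be an applicant. Let $\USA(x)$ be a fair coin, and let
\[
\GPA(x)\sim
\begin{cases}
0.01\,\delta_4+0.99\,\mathrm{Unif}(0,4)&\text{if }\USA(x),\\
0.01\,\delta_{10}+0.99\,\mathrm{Unif}(0,10)&\text{otherwise.}
\end{cases}
\]
Is \emph{every} applicant with a GPA of exactly $4$ from the USA? Each applicant is an exception with probability zero, but there are continuum many applicants. Under the MTBN measure, both the event and its complement have inner measure zero. Suitable extensions of that measure therefore give the query any probability in $[0,1]$.

Probability logic has a standard rule for such cases, due to \citet{gaifman}: an existential sentence is only as probable as finite disjunctions of its instances can be made. We use a weak form of the rule, in which the instances may be produced by any sampler that inspects countably many variables. We call it the \emph{witness principle}. It holds automatically over countable types, and it gives the GPA query probability one. Two questions remain:
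\begin{itemize}
\item Do the resulting probabilities come from a distribution over possible worlds, with quantifiers ranging over all the reals?
\item Can a query with uncountably many parents be answered by sampling finitely many variables?
\end{itemize}
We study both questions for finite, non-recursive programs.

\subsection{Main Contributions}

\paragraph{Probabilities for all first-order queries}
For Borel primitives, the witness principle determines the probability of every sentence. These probabilities agree with the ordinary ones on all sufficiently rich countable groundings, and they satisfy a Markov property (Theorem~\ref{thm:values}).

\paragraph{Independence from ZFC}
Our main result is that the standard axioms of mathematics, if consistent, do not decide the first question (Theorem~\ref{thm:main}). They do not decide it even for the program
\begin{center}
\verb|random Integer G(Real x) ~ Geometric(0.5);|
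\end{center}
In a random-real model of set theory, every program has a possible-worlds semantics. Under Martin's axiom and the negation of the continuum hypothesis ($\mathrm{MA}+\neg\mathrm{CH}$), this program has a query of probability one that is false in every world. Under the axiom of constructibility ($V=L$), it has no distribution over worlds that measures all sentences, with or without the witness principle.

\paragraph{Semantics and inference for tame programs}
When the primitives are definable in an o-minimal structure, both questions have a positive answer in ZFC (Theorem~\ref{thm:tame}). Random functions may have continuous or mixed values, and those values may be used as arguments and compared exactly. The proof axiomatizes the almost-sure theory of an o-minimal field equipped with an independent uniform variable at every point. For the real field itself, this theory is decidable.

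\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:networks} defines programs and their probabilities. Section~\ref{sec:general} proves the independence theorem, and Section~\ref{sec:tame} treats tame programs. Section~\ref{sec:examples} returns to the GPA model. The appendices contain the remaining proofs.

\section{Related Work}\label{sec:related}

Our starting point is the MTBN semantics of \citet{wu}, which defines a measure on the product $\sigma$-algebra. Infinite first-order models over countable domains are treated by \citet{jaeger} and \citet{milch}. The probabilistic databases of \citet{grohe} allow uncountable domains, but each world contains finitely many facts.

The measurability problem for a continuum of independent variables goes back to \citet{doob}. The Fubini extensions of \citet{sun} make evaluation at a random index measurable. \citet{kaddar} model memoized Bernoulli functions on a diffuse domain and prove that program lines can be reordered. Our Lemma~\ref{lem:lazy} is an elementary reordering result of the same kind. None of these three works interprets quantifiers over the index set.

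Interpreting a quantifier as a supremum in a measure algebra is the method of \citet{gaifman} and \citet{scottkrauss}. Letting it range over random elements follows \citet{scott} and \citet{keisler}. Section~\ref{sec:networks} adapts these ideas to adaptive lookups. They yield Boolean-valued models, and our question is whether those can be replaced by a distribution over ordinary structures with universe $\R$.

The set-theoretic tools we use are classical \citep{jech,kunen}. The closest results concern extensions of Lebesgue measure to countably many new sets. Such extensions can fail to exist under CH \citep{banach} and always exist after adding enough random reals \citep{carlson}. Part (c) of Theorem~\ref{thm:main} is the argument of Banach and Kuratowski applied to G\"odel's well-ordering. \citet{bendavid} found a different instance of independence in machine learning, concerning learnability.

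Random relations with finitely many values lead to extension axioms like those for generic predicates \citep{winkler,chatzidakis}. Continuous values behave differently. A generic function in Winkler's sense takes each value infinitely often, whereas a field of independent uniform variables will be injective and miss $1/2$. Our analysis borrows strong substructures from \citet{hrushovski}. It is close in spirit to the model theory of dense independent sets \citep{dolich} and of free projective planes \citep{hyttinen}.

\section{First-Order Networks over the Reals}\label{sec:networks}

A \textbf{background} $\bg$ is the ordered field of reals together with countably many Borel functions and relations.

\begin{definition}
A \textbf{program} is a finite list of statements
\[
f_i(\bar x):=h_i\bigl(\bar x,\;t_1,\dots,t_a,\;\mathbf 1[\varphi_1],\dots,\mathbf 1[\varphi_b],\;U_i(\bar x)\bigr),\qquad i=1,\dots,m.
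\]
Here $\bar x$ is a tuple of $k_i\ge0$ real variables and $h_i$ is a background function. The terms $t_j$ and first-order formulas $\varphi_j$ use the background and $f_1,\dots,f_{i-1}$, with free variables among $\bar x$. The \textbf{noise} $U_i(\bar x)$ lies in $[0,1)$.
\end{definition}

The function $h_i$ is a sampler for the conditional distribution of $f_i(\bar x)$. Every Borel kernel has such a sampler \citep[Lemma 3.22]{kallenberg}.

A \textbf{site} is a pair $s=(i,\bar a)$ with $\bar a\in\R^{k_i}$. A \textbf{world} $\omega$ assigns a value $U_i(\bar a)\in[0,1)$ to every site, and $\Omega$ is the set of worlds. A world determines $f_1,\dots,f_m$ in turn, with quantifiers ranging over $\R$. A \textbf{formula} will mean a first-order formula in the background and the $U_i$. The $f_i$ are definable by formulas, so this includes every query about the program.

\begin{definition}
A \textbf{plan} $q$ is a sequence $(q_\alpha)_{\alpha<\delta}$, with $\delta$ a countable ordinal, of Borel maps from $[0,1)^\alpha$ to the sites. Its \textbf{transcript} in a world $\omega$ is given by $z_\alpha=\omega(q_\alpha(z_{<\alpha}))$. A \textbf{probe} is a real Borel function of the transcript of some plan.
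\end{definition}

Countably many plans can be run one after another, and we write $q;q'$ for this operation. Hence probes include the constants and are closed under the $U_i$ and under Borel functions of countably many arguments. The sets whose indicators are probes form a $\sigma$-algebra $\A$ on $\Omega$. Its measurable real functions are exactly the probes.

The \textbf{lazy law} of a plan is the law of its transcript under the usual implementation: a new site receives a fresh uniform value, and a revisited site returns the stored value.

\begin{lemma}\label{lem:lazy}
There is a unique probability measure $\lambda$ on $\A$ under which every transcript has its lazy law.
\end{lemma}

Let $\B$ be $\A$ modulo null sets. Like every probability algebra, $\B$ is complete, and each supremum in it is attained on a countable subfamily.

\begin{definition}
For a formula $\varphi$ and probes $\bar t$, the \textbf{value} $\val{\varphi(\bar t)}\in\B$ is defined recursively. The value of an atomic formula is the event that it holds. Connectives are Boolean operations, and
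\begin{equation}\label{eq:sup}
\val{\exists x\,\varphi(x,\bar t)}=\sup\{\val{\varphi(u,\bar t)}:u\text{ a probe}\}.
\end{equation}
The \textbf{probability} of $\varphi(\bar t)$ is $\lambda\val{\varphi(\bar t)}$.
\end{definition}

The central definition asks for more, namely that formulas be true or false in actual worlds.

\begin{definition}\label{def:semantics}
A \textbf{possible-worlds semantics} is a probability measure $P$ on $\Omega$ that extends $\lambda$, measures every set $\{\omega:\omega\models\varphi(\bar t(\omega))\}$, and satisfies the \textbf{witness principle}
\[
P\bigl(\exists x\,\varphi(x,\bar t)\bigr)=\sup P\bigl(\varphi(u_1,\bar t)\vee\dots\vee\varphi(u_n,\bar t)\bigr).
\]
The supremum is over finite lists of probes.
\end{definition}

The same equation with any smaller supply of witnesses implies this one.

Call a countable set of probes a \textbf{rich grounding} if it is closed under the function symbols and, for parameters in the set, contains enough probes to attain every supremum \eqref{eq:sup}. Say that a probe \textbf{avoids} $U_i$ if it has a plan that never visits a site of $U_i$.

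\begin{theorem}\label{thm:values}
The following hold for every program.
\begin{enumerate}
\item[(a)] In any possible-worlds semantics, the event $\varphi(\bar t)$ almost surely equals $\val{\varphi(\bar t)}$. Thus the semantics, if it exists, is unique on the $\sigma$-algebra generated by these events.
\item[(b)] Every countable set of probes lies in a rich grounding. For any rich grounding $\Gamma$ and $\bar t$ in $\Gamma$, the value $\val{\varphi(\bar t)}$ is the event that $\varphi(\bar t)$ holds with quantifiers restricted to the values of $\Gamma$.
\item[(c)] Let $\bar x_1,\dots,\bar x_l$ be everywhere distinct tuples of probes avoiding $U_i$. Then the $U_i(\bar x_j)$ are i.i.d.\ uniform. They are independent of the events $\val{\varphi(\bar t)}$ for which $\varphi$ does not mention $U_i$ and $\bar t$ avoids $U_i$.
\end{enumerate}
\end{theorem}

Part (c) is a Markov property. Given all first-order facts about the earlier statements, distinct instances of $f_i$ are independent and follow their kernels. Lemma~\ref{lem:lazy} and Theorem~\ref{thm:values} are proved in Appx.~\ref{app:values}.

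Both of our existence proofs use the next criterion. Choose a representative $A_{\varphi,\bar t}\in\A$ of each value. Call $\omega$ \textbf{faithful} to $(\varphi,\bar t)$ if $\omega\models\varphi(\bar t(\omega))$ is equivalent to $\omega\in A_{\varphi,\bar t}$.

\begin{lemma}\label{lem:extend}
Suppose that, for every countable family of pairs $(\varphi,\bar t)$, each $C\in\A$ of positive measure contains a world faithful to the whole family. Then a possible-worlds semantics exists.
\end{lemma}
\begin{proof}
For each pair, consider the set of worlds not faithful to it. These sets generate a $\sigma$-ideal $\mathcal J$, and by hypothesis $\mathcal J$ contains no member of $\A$ of positive measure. So $P(A\triangle J)=\lambda(A)$, for $A\in\A$ and $J\in\mathcal J$, is a well-defined probability measure on a $\sigma$-algebra. Under $P$ each event $\varphi(\bar t)$ almost surely equals its value. The witness principle follows from \eqref{eq:sup}.
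\end{proof}

\section{Possible Worlds for General Programs}\label{sec:general}

Let $\geo$ be the program with the single statement
\[
G(x):=\lfloor-\log_2(1-U(x))\rfloor .
\]
Thus $G(x)=k$ with probability $2^{-k-1}$. Write $\cont=|\R|$. A \textbf{Sierpi\'nski set} is an uncountable set of reals that meets every Lebesgue null set in a countable set. \emph{Adding $\kappa$ random reals} means forcing with the measure algebra $\M_\kappa$ of $\{0,1\}^\kappa$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] After adding $\kappa$ random reals to any model of ZFC, where $\kappa=\kappa^{\aleph_0}$ is infinite, every program has a possible-worlds semantics. The same is true if CH holds and there is a measurable Woodin cardinal.
\item[(b)] There is a sentence $\Phi$ in the ordered field and $G$ with the following two properties, both provable in ZFC. It has probability one under $\geo$. Some function $G:\R\to\N$ satisfies it if and only if there is a Sierpi\'nski set of cardinality $\cont$. In particular, under $\mathrm{MA}+\neg\mathrm{CH}$ the program $\geo$ has no possible-worlds semantics.
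\item[(c)] If $V=L$, then no probability measure on functions $G:\R\to\N$ measures every sentence in the ordered field and $G$ while making $G(0),G(1),\dots$ independent with this geometric law.
\end{enumerate}
Hence, if ZFC is consistent, the existence of a possible-worlds semantics for $\geo$ is independent of ZFC. This remains so if the witness principle is deleted from Definition~\ref{def:semantics}.
\end{theorem}

Random reals and $\mathrm{MA}+\neg\mathrm{CH}$ can both be obtained by small forcings, which preserve the usual large cardinals. So those axioms do not decide whether a semantics with the witness principle exists.

\subsection{A query of probability one}

Put $\Nat(y):=\exists x\,(G(x)=y)$. Call a formula \emph{arithmetic} if, apart from the quantifier inside $\Nat$, all its quantifiers are restricted to $\Nat$. When $\Nat$ defines $\N$, G\"odel's coding of finite sequences gives arithmetic definitions of the following objects.
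\begin{itemize}
\item For a real $r$, write the binary expansion of its fractional part as $1^{n_0}0\,1^{n_1}0\cdots$, and put $r^\#=(n_0,n_1,\dots)$. This is a bijection from $[0,1)$ onto $\N^\N$.
\item Let $O_0,O_1,\dots$ effectively list the finite unions of rational open intervals. Let $Z_r$ be the limit superior of those sets $O_{r^\#(n)}$ that have measure at most $2^{-n}$. Each $Z_r$ is null by Borel--Cantelli. Every null set lies in some $Z_r$: cover each of its points infinitely often by rational intervals of total length at most $1$, and group them into finite blocks.
\item Let $\pi:\N^2\to\N$ be a computable bijection. Let $E_w$ be the set of $x\in[0,1)$ such that $x^\#=w^\#(\pi(j,\cdot))$ for some $j$. The sets $E_w$ are exactly the nonempty countable subsets of $[0,1)$. A code $w$ is a Borel function of an enumeration of the set.
\item For $x\in[0,1)$, let $Y(x)=\sum_{n\ge0}2^{-n-1}\mathbf 1[G(x+n)=0]$.
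\end{itemize}
Let $\Phi$ say that $\Nat$ contains $0$, that it is closed under successor, and that
\begin{equation}\label{eq:phi}
\forall r\;\exists w\;\forall x\in[0,1)\;\bigl(Y(x)\in Z_r\rightarrow x\in E_w\bigr).
\end{equation}
In words, each null event happens at only countably many $x$.

\begin{lemma}\label{lem:phi}
$\Phi$ has probability one under $\geo$.
\end{lemma}
\begin{proof}
Almost surely $G(0),G(1),\dots$ take every value in $\N$. So $\val{\Nat(t)}$ is the event $t\in\N$, and the first two clauses of $\Phi$ have value $1$. Splitting on the integer value of a witness shows that a quantifier restricted to $\Nat$ is a countable join or meet. By induction, the value of an arithmetic formula is the event that it holds with $\Nat$ read as $\N$.

Fix a probe $r$ with plan $q$. Let $w$ be a probe such that $E_w$ contains the fractional parts of all arguments visited by $q$. It suffices to show that, for every probe $x$, the implication in \eqref{eq:phi} holds almost surely on $\{x\in[0,1)\}$.

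Let $q'$ be a plan that computes $x$ and then visits $x$. Run $q;q'$ with one change. Before each step of $q'$, visit $y,y+1,y+2,\dots$, where $y$ is the fractional part of the argument about to be visited. If this fractional part has not occurred before, all these sites are new. Then $Y(y)$ is uniform given the past, which determines $r$, so almost surely $Y(y)\notin Z_r$. There are only countably many steps. Hence almost surely every fractional part $y$ met by $q'$ either was met by $q$ or satisfies $Y(y)\notin Z_r$. This applies to $x$.
\end{proof}

\subsection{Generic worlds}

We first find a faithful world in a forcing extension, and then transfer its existence back.

Fix a program, countably many pairs $(\varphi_n,\bar t_n)$ with their representatives $A_n$, and $C\in\A$ of positive measure. These data consist of countably many Borel maps and countable ordinals, so one real $a$ codes them. Let $\Psi(a)$ be the statement that some world $\omega\in C$ satisfies, for every $n$,
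\[
\omega\models\varphi_n(\bar t_n(\omega))\iff\omega\in A_n .
\]
In a larger model of set theory, $\Psi(a)$ is read using the codes and that model's reals.

\begin{lemma}\label{lem:generic}
In forcing with $\B$, the condition $C$ forces $\Psi(a)$.
\end{lemma}
\begin{proof}
Let $\F\ni C$ be generic over the universe $V$. We use the standard description of the reals of $V[\F]$ \citep{scott}. A probe $t\in V$ gives the real
\[
t^\F=\inf\{p\in\mathbb Q:[t<p]\in\F\}.
\]
Every real of $V[\F]$ has this form, because the probes are all the $\A$-measurable functions. For a Borel set $S\subseteq\R^\N$ coded in $V$, induction on the code shows that $(t_j^\F)_j\in S$ if and only if $[(t_j)_j\in S]\in\F$. In particular, $t\mapsto t^\F$ commutes with Borel functions of countably many arguments.

Define a world $\omega^\F$ of $V[\F]$ by
\[
\omega^\F(i,\bar t^{\,\F})=(U_i(\bar t))^\F .
\]
This is well defined because $[\bar t=\bar u]\le[U_i(\bar t)=U_i(\bar u)]$. By induction along any plan in $V$, its transcript in $\omega^\F$ is $(z_\alpha^\F)_\alpha$. So every probe $t\in V$ evaluates to $t^\F$ in this world, and $\omega^\F$ belongs to a coded event $A\in\A$ exactly when $[A]\in\F$.

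Finally, we claim that $\omega^\F\models\varphi(\bar t^{\,\F})$ if and only if $\val{\varphi(\bar t)}\in\F$. The atomic and Boolean cases are clear. For a quantifier, every real is some $u^\F$, and a generic filter contains the supremum \eqref{eq:sup} exactly when it contains one of its terms. Thus $\omega^\F$ witnesses $\Psi(a)$.
\end{proof}

The next fact is folklore. Its proof uses the theorem of \citet{maharam}: a probability algebra all of whose nonzero principal ideals have metric density $\kappa>\aleph_0$ is isomorphic to $\M_\kappa$. It also uses the standard factorization and weak homogeneity of $\M_\kappa$ \citep{kunen}.

\begin{lemma}\label{lem:absolute}
Let $V$ be obtained from $V_0$ by adding $\kappa=\kappa^{\aleph_0}$ random reals, with $\kappa$ infinite. Let $V[\F]$ be a further extension by a probability algebra of cardinality at most $\kappa$. Then $V$ and $V[\F]$ satisfy the same statements about any real $a\in V$.
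\end{lemma}
\begin{proof}
The real $a$ lies in an intermediate model $V_1$ generated over $V_0$ by countably many coordinates. In $V_1$ we still have $\kappa^{\aleph_0}=\kappa$, and $V$ is an $\M_\kappa$-extension of $V_1$.

Work in $V_1$. Let $\mathbb D$ be the two-step iteration of $\M_\kappa$ and a name for the second algebra, chosen so that it is forced to be a probability algebra of size at most $\kappa$. By the countable chain condition, $|\mathbb D|\le\kappa^{\aleph_0}=\kappa$. For $d\in\mathbb D$, its second-stage measure is a name for a real, hence a random variable $\rho_d$ on $\{0,1\}^\kappa$. Then $\mu(d)=\mathbb E\rho_d$ is a strictly positive, countably additive probability on $\mathbb D$.

The variable $\rho_d$ depends on countably many coordinates. For any other coordinate $\alpha$, let $e_\alpha$ be the event that it equals $1$. The $\kappa$ elements $d\wedge e_\alpha$ are at mutual distance $\mu(d)/2$. So every nonzero principal ideal has density $\kappa$, and $\mathbb D\cong\M_\kappa$.

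Thus $V$ and $V[\F]$ are both $\M_\kappa$-extensions of $V_1$. By weak homogeneity they satisfy the same statements with parameters in $V_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) By Lemma~\ref{lem:extend} it suffices to prove each statement $\Psi(a)$. In the random-real model $\cont=\kappa$. There are only $\cont$ probes, so $|\B|\le\kappa$. Lemma~\ref{lem:generic} and Lemma~\ref{lem:absolute}, applied to $\B$ below $C$, give $\Psi(a)$.

For the second assertion we use Woodin's absoluteness theorem \citep[Section 3.2]{larson}. It says that if CH holds and $\delta$ is a measurable Woodin cardinal, then every $\Sigma^2_1$ statement with real parameters that can be forced by a poset of size less than $\delta$ is true. The statement $\Psi(a)$ is $\Sigma^2_1$, since it asserts the existence of two sets of reals, a world and its satisfaction relation, with a projective property. Lemma~\ref{lem:generic} forces it with a poset of size at most $\cont$.

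(b) The probability is one by Lemma~\ref{lem:phi}. A function $G:\R\to\N$ satisfies $\Phi$ exactly when it is onto and $Y^{-1}(Z)$ is countable for every null set $Z$. In that case $Y$ is countable-to-one, so its range has cardinality $\cont$ and is a Sierpi\'nski set.

Conversely, suppose there is a Sierpi\'nski set of cardinality $\cont$. Its fractional parts form another such set $S\subseteq[0,1)$. Choose $G$ on $[0,\infty)$ so that $Y$ is a bijection from $[0,1)$ to $S$. Choose it on the negative reals so that it is onto $\N$. Then $\Phi$ holds.

Under $\mathrm{MA}+\neg\mathrm{CH}$, every set of $\aleph_1$ reals is null \citep{martin}, so there is no Sierpi\'nski set. The event $\Phi$ is then empty. By Theorem~\ref{thm:values}(a), a possible-worlds semantics would give it probability one.

(c) Suppose such a measure exists. Almost surely $\Nat$ defines $\N$, and $Y(0)$ is uniform. Under $V=L$, the reals have a well-ordering $\prec$ of type $\omega_1$ that is definable without parameters in $(\R,+,\cdot,\N)$ \citep[Chapter 25]{jech}. For $x\in[0,1)$, let $w$ be the $\prec$-least real with $E_w=\{y\in[0,1):y\preceq x\}$, and put
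\[
b_x(n)=1+\max_{j\le n}w^\#(\pi(j,n)).
\]
If $y\in[0,1)$ and $y\preceq x$, then $b_x(n)>y^\#(n)$ for some $n$. So for each $g\in\N^\N$, only countably many $x$ satisfy $b_x\le g$ pointwise.

Each assertion $b_{Y(0)}(n)\le k$ is expressed by a sentence. By countable additivity we can choose $g(n)$ so that $b_{Y(0)}(n)>g(n)$ has probability at most $2^{-n-2}$. Then $Y(0)$ lies in a fixed countable set with probability at least $1/2$, a contradiction.

The random-real model and $V=L$ are both consistent relative to ZFC. So (a) and (c) give both independence assertions.
\end{proof}

\section{Semantics and Inference for Tame Programs}\label{sec:tame}

A background is \textbf{o-minimal} if every subset of $\R$ definable in it with parameters is a finite union of points and intervals \citep{dries}. We call a program \textbf{tame} if its background is o-minimal and has a symbol for every function definable without parameters. The second condition is a convention, since these functions are Borel and there are countably many of them.

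The real field with $\exp$ and the Gaussian distribution function is o-minimal \citep{wilkie}. So tame programs can use finite mixtures of point masses and of uniform, exponential, Gaussian and truncated Gaussian laws, with parameters depending on the parents. They cannot use the geometric law.

\begin{theorem}\label{thm:tame}
In ZFC, the following hold for every tame program.
\begin{enumerate}
\item[(a)] The program has a possible-worlds semantics.
\item[(b)] Every sentence is almost surely equivalent to a quantifier-free sentence, which can be computed with an oracle for $\Th(\bg)$. Consequently, the truth values of finitely many queries and the values of finitely many ground terms in the $f_i$ have the joint law of an $\bg$-definable function of finitely many independent uniform variables.
\item[(c)] The truth value of a sentence is almost surely unchanged if quantifiers range only over the values of ground terms in the background and the $U_i$.
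\end{enumerate}
If the primitives are semialgebraic over $\mathbb Q$, the probability of a query is computable to any precision, and it is decidable whether that probability is one.
\end{theorem}

Part (b) preserves joint laws. It therefore preserves conditional distributions given finitely many observed terms or sentences. Algorithm~\ref{alg:reduce} performs the reduction, using the theory $T$ defined below.

\begin{algorithm}[ht]
\caption{Reduction to a finite network}\label{alg:reduce}
\begin{algorithmic}
\REQUIRE a tame program and a query $\varphi$
\STATE rewrite $\varphi$ in terms of the noise functions $U_i$
\STATE enumerate proofs from $T$ until one proves $\varphi\leftrightarrow\psi$ with $\psi$ a quantifier-free sentence
\STATE list the subterms $U_i(\bar t)$ of $\psi$, innermost first
\STATE give each a node that copies an earlier node with the same site, and is otherwise uniform
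\STATE \textbf{Return} these nodes and a deterministic node for $\psi$
\end{algorithmic}
\end{algorithm}

If every $U_i$ has arity zero, then $\Omega=[0,1)^m$ and the theorem is immediate. So assume that some $U_{i_0}$ has positive arity.

\subsection{Knots}

We use these standard facts about o-minimal fields \citep{dries}. With our convention on symbols, background substructures are elementary. The background substructure $\cl X$ generated by a set $X$ defines a pregeometry, and \emph{independent} will refer to this pregeometry when applied to elements of a structure. A tuple is independent over $X$ exactly when it lies in no $X$-definable set with empty interior. It then lies in the interior of every $X$-definable set containing it. A definable set with empty interior is nowhere dense.

A \textbf{structure} is a model $M$ of $\Th(\bg)$ with functions $U_i:M^{k_i}\to[0,1)$. For a site $s=(i,\bar a)$ of $M$, write $\arg(s)=\bar a$ and $v(s)=U_i(\bar a)$. For a set $S$ of sites, $\co(S)$ is the set of all their arguments and values, which we call their \textbf{coordinates}.

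\begin{definition}
A finite set $S$ of sites is a \textbf{knot} over $X\subseteq M$ if
\[
v(s)\in\cl{X,\ \arg(s),\ \co(S\setminus\{s\})}\qquad\text{for every }s\in S.
\]
A structure is \textbf{acyclic} if its only knot over $\emptyset$ is empty. A substructure $A$, which is closed also under the $U_i$, is \textbf{strong} if every knot over $A$ consists of sites of $A$.
\end{definition}

A sampler almost surely creates no nonempty knot over $\emptyset$, because the value drawn last is not determined by the others.

Enumerate the background function symbols. An \textbf{$n$-knot} over a tuple $\bar a$ is a knot of at most $n$ sites in which each required membership is witnessed by one application of one of the first $n$ symbols. This is a quantifier-free property. Every knot over $X$ is an $n$-knot over a finite tuple from $X$, for some $n$.

\begin{lemma}\label{lem:knots}
\leavevmode
\begin{enumerate}
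\item[(a)] A finite set of sites containing no nonempty knot over $X$ can be listed as $s_1,\dots,s_l$ with $v(s_j)\notin\cl{X,\co(s_1,\dots,s_{j-1}),\arg(s_j)}$.
\item[(b)] Let $X\subseteq C$ and let $\bar z$ be independent over $C$. Suppose a knot over $\cl{X,\bar z}$ is the disjoint union of $S_1$ and $S_2$, with $\co(S_1)\subseteq\cl{X,\bar z}$ and $\co(S_2)\subseteq C$. Then $S_2$ is a knot over $X$.
\item[(c)] There is a computable $N(\ell,n)$ such that, in an acyclic structure, at most $N(\ell,n)$ sites belong to knots of size at most $n$ over a given tuple of length at most $\ell$.
\item[(d)] In an acyclic structure, the substructure generated by $\emptyset$ is strong.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A nonempty set that is not a knot has a site violating the condition. Put that site last and repeat.

(b) For $s\in S_2$, put $X'=X\cup\arg(s)\cup\co(S_2\setminus\{s\})$. Then $v(s)\in\cl{X',\bar z}$. If $v(s)\notin\cl{X'}$, exchange makes $\bar z$ dependent over $X'\cup\{v(s)\}\subseteq C$, a contradiction.

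(c) Let $k=\max_i k_i$. Put $N(\ell,0)=0$ and $N(\ell,n)=\ell\,(1+N(\ell+k+1,n-1))$. Take finitely many nonempty knots of size at most $n$ over $\bar a$, and order their union by (a) with $X=\emptyset$. Put $X_j=\co(s_1,\dots,s_{j-1})\cup\arg(s_j)$. If $s_j$ is the last site of one of the knots, then $v(s_j)\in\cl{\bar a,X_j}\setminus\cl{X_j}$. Hence
\[
\dim(\bar a/X_j,v(s_j))<\dim(\bar a/X_j).
\]
This can happen for at most $\ell$ indices $j$. The rest of such a knot is a knot of size at most $n-1$ over $\bar a$ and the coordinates of $s_j$. Induction on $n$ gives the bound.

(d) List the sites of this substructure as $s_1,s_2,\dots$ in an order of evaluation. Thus $\arg(s_j)\subseteq K_{j-1}$, where $K_j=\cl{v(s_1),\dots,v(s_j)}$. We show that every knot $S$ over $K_j$ lies in $\{s_1,\dots,s_j\}$. For $j=0$ this is acyclicity. For $j>0$, the set $S'=S\setminus\{s_j\}$ is also a knot over $K_j$. If $v(s_j)\in\cl{K_{j-1},\co(S')}$, then $S'\cup\{s_j\}$ is a knot over $K_{j-1}$. Otherwise $S'$ is a knot over $K_{j-1}$ by (b). In both cases the inductive hypothesis applies.
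\end{proof}

\subsection{The almost-sure theory}

The axioms say that any open pattern of fresh values occurs, and that it can be made to occur without creating extra knots.

A \textbf{chart} has parameters $\bar a$, variables $\bar z=(z_1,\dots,z_r)$ with $r\ge1$, and a set $J\subseteq\{1,\dots,r\}$. For each $j\in J$ it specifies a site $\sigma_j(\bar a,z_1,\dots,z_{j-1})$, with a fixed symbol and background terms as arguments. It also specifies a tuple $g(\bar a,\bar z)$ of background terms. A nonempty bounded open box $D$ is \textbf{admissible} for $\bar a$ if
\begin{itemize}
\item its $j$th side lies in $(0,1)$ for $j\in J$,
\item the sites $\sigma_j$ are pairwise distinct at every point of $D$, and
\item no $\sigma_j$ is constant on an open sub-box of $D$.
\end{itemize}
Admissibility is definable in the background and passes to sub-boxes.

\begin{definition}
The theory $T$ says that $M$ is an acyclic structure and contains the following \textbf{extension axiom} for each chart and each $n$. For every $\bar a$ there is a set $W$ of at most $N(|\bar a|,n)$ sites such that every admissible box contains a point $\bar z$ satisfying:
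\begin{enumerate}
\item[(E1)] $v(\sigma_j)=z_j$ for all $j\in J$;
\item[(E2)] every $n$-knot over $g(\bar a,\bar z)$ is contained in $W\cup\{\sigma_j:j\in J\}$.
\end{enumerate}
\end{definition}

These axioms are first-order and can be enumerated from $\Th(\bg)$. We need three lemmas. The first shows that $T$ determines all first-order properties of a strong substructure.

\begin{lemma}\label{lem:elementary}
An isomorphism between countable strong substructures of two models of $T$ preserves every formula, as evaluated in those models.
\end{lemma}

The second shows that sampling produces models of $T$. A \textbf{seed} consists of a plan $q$ and a countable set $\Gamma$ of Borel functions of its transcript, subject to two conditions. First, $\Gamma$ lists all coordinates of the sites visited by $q$. Second, $\Gamma$ contains infinitely many constants $c$ such that $q$ almost surely does not visit $(i_0,(c,\dots,c))$. We call these the \textbf{spare sites}. A plan visits only countably many sites with positive probability, so every countable set of probes lies in some seed.

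\begin{lemma}\label{lem:random}
Given a seed, let $H(\omega)$ be the substructure of $\omega$ generated by the values of $\Gamma$. Almost surely $H\models T$. For any countable set $\Gamma'\supseteq\Gamma$ of probes, $H$ is almost surely strong in the substructure generated by $\Gamma'$.
\end{lemma}

The third passes from a countable structure to all the reals.

\begin{lemma}\label{lem:world}
Every countable acyclic substructure $H$ of a world is a strong substructure of some world that satisfies $T$.
\end{lemma}

The proofs are in Appx.~\ref{app:elementary}, \ref{app:random} and \ref{app:world}.

\subsection{Proof of Theorem~\ref{thm:tame}}

\begin{proof}
We first show, for every seed and all terms $\bar t$ over its probes, that
\begin{equation}\label{eq:herbrand}
\val{\varphi(\bar t)}=[\,H\models\varphi(\bar t)\,].
\end{equation}
The right side is measurable because countably many probes enumerate $H$. We use induction on $\varphi$, for all seeds at once. Only the case $\exists x\,\varphi$ needs an argument, and there the inequality $\ge$ is clear. Given a probe $u$, take a seed containing $\Gamma$ and $u$, with structure $H'$. By Lemmas~\ref{lem:random} and \ref{lem:elementary}, $H$ is almost surely an elementary substructure of $H'$. Therefore
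\[
\val{\varphi(u,\bar t)}=[H'\models\varphi(u,\bar t)]\le[H\models\exists x\,\varphi(x,\bar t)].
\]
Taking the supremum over $u$ proves \eqref{eq:herbrand}.

(a) Take countably many pairs $(\varphi_n,\bar t_n)$ with representatives $A_n$, and $C\in\A$ of positive measure. Choose a seed containing the $\bar t_n$ and the indicators of $C$ and the $A_n$. By \eqref{eq:herbrand}, there is $\omega\in C$ such that $H(\omega)\models T$ and, for all $n$, $H(\omega)\models\varphi_n(\bar t_n(\omega))$ exactly when $\omega\in A_n$.

Extend $H(\omega)$ to a world $\omega'$ by Lemma~\ref{lem:world}. The plan of the seed has the same transcript in $\omega$ and $\omega'$, so the probes in $\Gamma$ have the same values in both. By Lemma~\ref{lem:elementary}, $H(\omega)$ is an elementary substructure of $\omega'$. Thus $\omega'$ lies in $C$ and is faithful to all the pairs. Lemma~\ref{lem:extend} applies.

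(b) If two models of $T$ satisfy the same quantifier-free sentences, their substructures generated by $\emptyset$ are isomorphic. By Lemmas~\ref{lem:knots}(d) and \ref{lem:elementary}, the two models satisfy the same sentences. By compactness, every sentence is equivalent in $T$ to a quantifier-free one. So the search in Algorithm~\ref{alg:reduce} terminates. The equivalence holds almost surely, since each axiom of $T$ has probability one by \eqref{eq:herbrand}.

For a ground term in the $f_i$, unfold the statements. Replace each condition, which is now a sentence, by a quantifier-free equivalent, whose indicator is a term. By induction on $i$ and on the term, we obtain an almost surely equal ground term in the noise functions. Lemma~\ref{lem:lazy} shows that the finite network of Algorithm~\ref{alg:reduce} gives any finite list of such terms its correct joint law.

(c) Apply \eqref{eq:herbrand} to the seed with the empty plan and $\Gamma=\N$.

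In the semialgebraic case $\Th(\bg)$ is decidable by Tarski's theorem. So (b) computes a semialgebraic subset of a unit cube whose volume is the probability of the query. Its boundary is null, so inner and outer approximations by dyadic cubes compute that volume. The volume is one exactly when the complement has empty interior, which is decidable.
\end{proof}

\section{Examples}\label{sec:examples}

We return to the GPA model of Section~\ref{sec:intro}. Its sampler returns the top grade when the noise is below $0.01$, and is otherwise an increasing affine function of the noise. The program is semialgebraic over $\mathbb Q$, so it has a possible-worlds semantics in ZFC.

\paragraph{A universal query.}
A grade of $4$ outside the USA would force a rational noise value, which is a knot with one site. So $\forall x\,(\GPA(x)=4\to\USA(x))$ has probability one. The conclusion that \citet{wu} draw for one applicant holds for all applicants at once.

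\paragraph{Shared grades.}
Suppose two applicants have the same grade, and at least one of the grades comes from the continuous component. This gives a knot with one or two sites. On the other hand, both top grades almost surely recur among the integer applicants. Hence
\[
\exists x\ne x'\;\bigl(\GPA(x)=\GPA(x')=y\bigr)
\]
almost surely defines the set $\{4,10\}$. The atoms of the mixture are thus first-order definable in the world.

\paragraph{Fixed points.}
Consider $\exists x\,(\GPA(x)=x)$. A solution from the continuous component would be a knot. So the query is almost surely equivalent to $\GPA(4)=4\vee\GPA(10)=10$, and its probability is $1-0.995^2=0.009975$.

\section{Conclusion}

For finite, non-recursive programs over the reals, the witness principle assigns a probability to every first-order query. Whether these probabilities always describe a distribution over possible worlds depends on the axioms of set theory, and one geometric statement is enough to cause this dependence. With o-minimal primitives the distribution exists in ZFC, and every query reduces to a finite network.

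Several questions remain. We give necessary conditions and sufficient conditions for the general semantics to exist, but no familiar axiom equivalent to its existence. We identify a statement with its sampler, and do not prove that different samplers for one kernel always give the same probabilities. We do not treat recursion or BLOG's number statements, and we give no running-time bound for Algorithm~\ref{alg:reduce}.

\appendix

\section{Proofs for Lemma~\ref{lem:lazy} and Theorem~\ref{thm:values}}\label{app:values}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
A \emph{table} assigns values to countably many sites. Let $\lambda^p_q$ be the lazy law of $q$ when the table $p$ is already stored. We claim that, under $\lambda^p_{q;q'}$, the transcript $z'$ of $q'$ has law $\lambda^p_{q'}$. We use induction on the length of $q'$, for all $p$ and $q$ at once. Length zero is trivial, and at limit lengths a law is determined by its initial segments.

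Let the length be $\gamma+1$. By induction $z'_{<\gamma}$ has the right law. Let $s'$ be the last site visited by $q'$. If $s'$ is in $p$ or was visited earlier by $q'$, then $z'_\gamma$ is the stored value, as required. On the complementary event we must show that $z'_\gamma$ is uniform given $z'_{<\gamma}$. Split this event according to the first step $\beta$ at which $q$ visits $s'$. On the part where there is no such step, $z'_\gamma$ is a fresh draw.

Now fix $\beta$ and condition on the transcript $z_{<\beta}$ of $q$. This fixes the current table $p_\beta$ and the next site $s$, which we may assume is not in $p_\beta$. The part of the event belonging to $\beta$ says that $s'=s$ and that $q'$ does not visit $s$ before step $\gamma$. It depends only on $z'_{<\gamma}$.

Condition further on $z_\beta=u$. By the inductive hypothesis, applied to the rest of $q$, the transcript $z'_{<\gamma}$ has its lazy law from the table $p_\beta\cup\{s\mapsto u\}$. Restricted to transcripts that do not visit $s$, this law does not depend on $u$. So on this part of the event, $z'_\gamma=z_\beta$ is uniform given $z_{<\beta}$ and $z'_{<\gamma}$. Summing over the countably many $\beta$ proves the claim.

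Define $\lambda$ on an event using the lazy law of any plan that determines it. Given countably many events with such plans, concatenate the plans. By the claim, all their probabilities can be computed from the lazy law of the concatenation. Every lazily generated transcript is the transcript of some world. So equalities and disjoint unions among the events hold almost surely under that law. Thus $\lambda$ is well defined and countably additive. Uniqueness is clear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
(a) Use induction on $\varphi$. The event $\exists x\,\varphi(x,\bar t)$ contains every event $\varphi(u,\bar t)$. By the witness principle it almost surely equals a countable union of them. So it represents their supremum.

(b) There are countably many formulas, and each supremum is attained on a countable set. Closing off in countably many rounds gives a rich grounding. The second assertion follows by induction on $\varphi$.

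(c) Fix $\theta\in[0,1)^l$. Let $\tau:\Omega\to\Omega$ add $\theta_j$ modulo $1$ to the value at the site $(i,\bar x_j(\omega))$, for each $j$. The $\bar x_j$ avoid $U_i$, so $\tau$ does not change them. Hence $\tau$ is a bijection whose inverse is the opposite shift.

Let $q_0$ compute the $\bar x_j$ without visiting $U_i$, and then visit these $l$ sites. For any plan $q$, its transcript in $\tau\omega$ can be obtained in $\omega$ by running $q_0$ and then running $q$ with the $l$ values shifted. So $t\mapsto t\circ\tau$ permutes the probes. The table $p$ left by $q_0$ has the same law as its shift $\tau p$. Given $p$, the shifted transcript has law $\lambda_q^{\tau p}$. Averaging over $p$ and using the claim in the previous proof shows that $\tau$ preserves $\lambda$.

Thus taking preimages under $\tau$ is an automorphism of $\B$. If $\varphi$ does not mention $U_i$, induction on $\varphi$ shows that it sends $\val{\varphi(\bar t)}$ to $\val{\varphi(\bar t\circ\tau)}$. When $\bar t$ also avoids $U_i$, this event is fixed. Conditionally on any such event of positive probability, the law of $(U_i(\bar x_j))_j$ is invariant under all shifts, and so is uniform. These events are closed under intersection, which gives the stated independence.
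\end{proof}

\section{Proof for Lemma~\ref{lem:elementary}}\label{app:elementary}

\begin{proof}
Let $M,M'\models T$, and identify the two substructures with a single $A$. By Lemma~\ref{lem:knots}(c), the sites in $n$-knots over a finite tuple form a finite definable set. This has two consequences. First, $A$ stays strong in elementary extensions, so we may assume that $M$ and $M'$ are $\aleph_1$-saturated. Second, every countable set lies in a countable strong substructure, obtained by repeatedly adding the coordinates of knots and closing under terms.

It therefore suffices to prove the following. If $A\subseteq B\subseteq M$ with $B$ countable and strong, then $B$ embeds into $M'$ over $A$ with strong image. By symmetry, the isomorphisms between countable strong substructures then form a back-and-forth system.

\paragraph{The type to be realized.}
Enumerate $B$ as $b_0,b_1,\dots$. Let $L_n$ be the finite set of sites in $n$-knots over $b_{\le n}$. These are sites of $B$. Consider the following conditions on variables $x_0,x_1,\dots$, with parameters in $A$:
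\begin{itemize}
\item the background type of $(b_j)_j$ over $A$;
\item the copies of all equations $U_i(b_{j_1},\dots,b_{j_{k_i}})=b_j$ true in $B$;
\item for each $n$, that every $n$-knot over $x_{\le n}$ lies in the copy of $L_n$.
\end{itemize}
A realization is an embedding with strong image. By saturation, we need only realize a finite fragment. Choose $n$ larger than all variable indices and knot indices in the fragment. If $b_{\le n}\subseteq A$, the identity works because $A$ is strong in $M'$. So assume otherwise.

\paragraph{A chart for the fragment.}
Let $S_0$ be the set of sites in the fragment's equations that are not sites of $A$. Since $A$ is strong, $S_0$ contains no nonempty knot over $A$. Order it by Lemma~\ref{lem:knots}(a).

Build a tuple $\bar z$ by going through these sites in order. For each site, append a basis for its arguments over $A$ and the entries already chosen, and then append its value. At the end, append a basis for $b_{\le n}$ over $A$ and the chosen entries. The tuple $\bar z$ is nonempty and independent over $A$. Let $J$ be the set of positions of the appended values. For some $\bar a\subseteq A$ we obtain a chart with $\{\sigma_j:j\in J\}=S_0$ and $g(\bar a,\bar z)=b_{\le n}$.

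The point $\bar z$ lies in an admissible box. Indeed, the sites are distinct at $\bar z$, and $0<z_j<1$ for $j\in J$. By independence these conditions hold on a neighbourhood. The set where $\sigma_j$ is locally constant is $A$-definable. By o-minimality $\sigma_j$ takes finitely many values on it, and these are sites of $A$. So $\bar z$ is outside that set, and by independence so is a neighbourhood of $\bar z$.

\paragraph{Realizing the chart.}
In $M'$, take the set $W$ supplied by the extension axiom for this chart, $n$ and $\bar a$. Each formula in the background type of $\bar z$ over $A$ defines a set that contains an admissible box. This holds in $M$ by the previous paragraph, and it transfers to $M'$ because the background of $A$ is elementary in both. We can shrink the box to avoid any finitely many definable sets with empty interior.

The extension axiom and saturation now give $\bar z'$ in $M'$ with three properties. It has the same background type over $A$ as $\bar z$. It is independent over $A\cup\co(W)$. It satisfies (E1) and (E2).

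Let $e:\cl{A,\bar z}\to\cl{A,\bar z'}$ be the background isomorphism over $A$ with $e(\bar z)=\bar z'$. It respects the values of the sites of $A$, and by (E1) those of $S_0$. So $e(b_{\le n})$ satisfies the conditions of the first two kinds in the fragment.

Finally, let $n'\le n$ and let $S$ be an $n'$-knot over $e(b_{\le n'})$. By (E2), $S\subseteq W\cup e(S_0)$. By Lemma~\ref{lem:knots}(b), $S\setminus e(S_0)$ is a knot over $\bar a$, so it consists of sites of $A$. Thus $S$, together with its values, is the image under $e$ of a set of sites of $B$. That set is an $n'$-knot over $b_{\le n'}$, so it lies in $L_{n'}$. The whole fragment is realized.
\end{proof}

\section{Proof for Lemma~\ref{lem:random}}\label{app:random}

\begin{proof}
We start with an observation about any plans $q_1$ and $q_2$.

\medskip\noindent
$(*)$ \emph{Let $K$ be generated in the background by countably many Borel functions of the transcript of $q_1$, including all coordinates of the visited sites. Almost surely, every knot over $K$ among the sites visited by $q_1;q_2$ consists of sites visited by $q_1$.}
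\medskip

Indeed, consider a site first visited during $q_2$. Its value almost surely avoids the countable set generated by $K$, its own arguments and all earlier coordinates. So it cannot be the last-discovered site of a knot over $K$.

Evaluating all terms over a countable set of probes is a plan that visits every site of the structure they generate. Taking $q_1$ empty in $(*)$ shows that $H$ is acyclic. Next let $q_1$ be the plan $q$ of the seed, followed by the evaluation of all terms over $\Gamma$. It visits exactly the sites of $H$. Then $(*)$ with $K=H$ gives the assertion about strong substructures.

For the extension axioms, fix a chart, an integer $n$, a tuple $\bar a$ of terms over $\Gamma$, and a box $D$ with rational corners. There are countably many such choices, and every box in $H\subseteq\R$ contains a rational one. Let $W$ be the set of sites of $H$ in knots of size at most $n$ over $\bar a$. It does not depend on $D$, and it has the required size by Lemma~\ref{lem:knots}(c). We work on the event that $D$ is admissible for $\bar a$.

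Run $q$, evaluate $\bar a$, and then repeat the following trial infinitely often.
\begin{enumerate}
\item For each $j\notin J$, visit $n+1$ unused spare sites. Let $z_j$ be the mean of their values, mapped affinely from $(0,1)$ onto the $j$th side of $D$.
\item For each $j\in J$ in increasing order, visit $\sigma_j(\bar a,z_{<j})$ and let $z_j$ be its value.
\end{enumerate}
The trial succeeds if $\bar z\in D$. All its sites are sites of $H$. Only finitely many visits separate it from the end of $q$, so unused spare sites remain.

Let $K$ be generated in the background by $\Gamma$ and all coordinates seen before the trial. Suppose that $j\in J$ and that $z_{<j}$ lies in the projection of $D$. Inductively, all sites visited so far in the trial were new, so $z_{<j}$ is almost surely independent over $K$. If the arguments of $\sigma_j$ all lay in $K$, then $\sigma_j$ would be constant near $z_{<j}$, contrary to admissibility. So $\sigma_j$ differs from the spare sites and from all sites visited before the trial. By admissibility it also differs from the earlier sites of the chart. It is therefore new.

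Given the past, each trial thus succeeds with probability $\prod_{j\in J}|D_j|>0$, where $D_j$ is the $j$th side of $D$. Almost surely some trial succeeds, and its point $\bar z$ satisfies (E1).

For that trial, let $S$ be an $n$-knot in $H$ over $g(\bar a,\bar z)$. Applying $(*)$ at the end of each of the countably many trials shows that $S$ consists of sites visited by the end of this one. Let $C$ be generated by $K$ and the values of those spare sites of the trial that lie in $S$. The values drawn during the trial are independent over $K$. For each $j\notin J$, at least one of its $n+1$ spare sites is missing from $S$. Replacing one such missing value by $z_j$ is an invertible rational affine change of coordinates. Hence $\bar z$ is independent over $C$.

By Lemma~\ref{lem:knots}(b), $S\setminus\{\sigma_j:j\in J\}$ is a knot over $\bar a$. So it lies in $W$, which proves (E2).
\end{proof}

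\section{Proof for Lemma~\ref{lem:world}}\label{app:world}

\begin{proof}
Keep the values at the sites of $H$. We assign the others by a recursion of length $\cont$. At stage $\alpha$ we maintain a background substructure $K\subseteq\R$ that contains $H$ and the coordinates of all assigned sites, with $|K|\le|\alpha|+\aleph_0<\cont$. At limit stages we take unions. There are $\cont$ tasks, of two kinds, and each stage performs one.
\begin{itemize}
\item \emph{A site.} Add its arguments to $K$. If it is unassigned, give it a value in $[0,1)\setminus K$ and add that value to $K$.
\item \emph{A chart, a real tuple $\bar a$ and an admissible rational box $D$.} Add $\bar a$ to $K$, and choose $\bar z\in D$ independent over $K$. By admissibility the sites $\sigma_j$ are distinct, and none has all its arguments in $K$. So they are unassigned. Set $v(\sigma_j)=z_j$ in increasing order of $j$, and add $\bar z$ to $K$.
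\end{itemize}
Here adding elements includes closing under the background functions.

Each assigned value lies outside the closure of $H$, its own arguments and the coordinates of all earlier sites. So no site outside $H$ can be the last-assigned member of a knot over $H$, and $H$ is strong. A knot over $\emptyset$ is a knot over $H$, so it lies in $H$ and is empty. Thus the resulting world is acyclic.

Consider the point $\bar z$ chosen for a task of the second kind. It satisfies (E1). The same argument about the last-assigned site shows that an $n$-knot $S$ over $g(\bar a,\bar z)$ consists of sites assigned by the end of that stage. Apply Lemma~\ref{lem:knots}(b), with $C$ equal to the set $K$ over which $\bar z$ was chosen. It shows that $S\setminus\{\sigma_j:j\in J\}$ is a knot over $\bar a$.

So (E2) holds when $W$ is the set of sites in knots of size at most $n$ over $\bar a$. This set has the required size by Lemma~\ref{lem:knots}(c). Every admissible box contains a rational one, so the world satisfies $T$.
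\end{proof}

\end{document}
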